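\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\operatorname{ex}}

\title{Distributed Sequential Testing of Markov Sources With Common Support at Zero Rate:\\ Exact Exponents and Uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study sequential testing between two Markov sources whose components are observed at a sensor and at a decision center joined by a zero-rate link. The two chains are finite, irreducible and aperiodic, and they allow the same transitions. No positivity is assumed. We determine all achievable pairs of positive error exponents when the probability of exceeding the nominal sample size must decay with a given positive exponent, a setting that includes fixed-length testing. The answer is a limit of finite convex programs, and it is approached with stop-feedback and a bounded number of bits. We also determine the exponents under a constraint on the expected sample size, provided that the feedback may carry a constant number of bits per block. Memory has two unexpected effects. First, the centralized exponents can be achievable even though each terminal sees the same process under both hypotheses. Second, no algorithm can approximate the optimal Stein exponent to within $0.09$ nats from the two transition matrices.
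\end{abstract}

\section{Introduction}

In distributed hypothesis testing, a decision center must identify the joint law of observations made at different places, and it receives only short descriptions of the remote data \cite{AC}. Suppose that a sensor observes a source $X$, that the decision center observes a source $Y$, and that the pair has law $P$ under the null hypothesis and $Q$ under the alternative. A test is judged by the exponents of its type-I error (rejecting a true null) and its type-II error (accepting a false null).

With a fixed sample size, the two exponents must be traded against each other. In the centralized problem, Wald's sequential test \cite{Wald} removes the trade-off when only the expected sample size is constrained. Lalitha and Javidi \cite{LJ} connected these two regimes by letting a test overrun its nominal length with exponentially small probability.

For memoryless sources on finite alphabets with $Q>0$, communication at zero rate is well understood. Han \cite{Han} and Shalaby and Papamarcou \cite{SP92} showed that the Stein exponent is
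\begin{equation}\label{eq:iid}
\min\{D(\tilde P\|Q):\ \tilde P_X=P_X,\ \tilde P_Y=P_Y\}.
\end{equation}
The fixed-length trade-off is found in \cite{HK,HA,Wat}. Salehkalaibar and Tan \cite{ST} introduced a sequential version, in which the sensor sends a short message after each block of $k$ samples until it is told to stop, and they again arrived at \eqref{eq:iid}; see Remark~\ref{rem:model}. For Markov sources, with fixed message sets and under regularity conditions, Shalaby and Papamarcou \cite{SP94} obtained the analogue of \eqref{eq:iid}, namely the least divergence rate from $Q$ among stationary processes with the same marginal processes as $P$. Achievable exponents for general sources at positive rates are given in \cite{ADM}. The zero-rate results all express one principle: a zero-rate test can use only the statistics that each terminal sees by itself.

In this paper, we consider the model of \cite{ST} for Markov sources that may have forbidden transitions, the same ones under both hypotheses. The principle then fails. We give an eight-state source for which the stationary analogue of \eqref{eq:iid} is zero while the centralized exponents are achievable (Theorem~\ref{thm:example}). The correct formula matches the marginals of a long block \emph{jointly with the two end states of the block}. It gives all achievable pairs of positive exponents for every positive overrun exponent (Theorem~\ref{thm:gamma}). It also gives the exponents under an expected-length constraint when the feedback link may carry data at zero rate (Theorem~\ref{thm:mean}). For an expected-length constraint with stop-feedback alone, we obtain bounds that we have not shown to coincide in general. The formula contains a limit over the block length, and we prove that no computable expression can replace it: distinguishing a Stein exponent of zero from one that is at least half the centralized value is as hard as the halting problem (Theorem~\ref{thm:halt}).

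Several ingredients come from earlier work. The converse replaces the blowing-up lemma, which needs positivity, by an inequality for rectangles. Its proof uses the auxiliary variable of the information-cost argument of \cite{BBCR}, which also underlies the memoryless converse in \cite[Thm.~5]{WW}. Tests that threshold a sum of local statistics appear in \cite{Pol,Wat}, transmission of residues goes back to \cite{KM}, and our two-stage stopping rule follows \cite{LJ}. An earlier uncomputability result caused by memory, for channel capacity, is in \cite{EP}.

\section{System Model}

Let $\mathcal X$ and $\mathcal Y$ be finite. The source $W_i=(X_i,Y_i)$, $i\ge0$, is a stationary Markov chain on a set $\mathcal W\subseteq\mathcal X\times\mathcal Y$. Its transition matrix is $P$ under $\mathcal H=0$ and $Q$ under $\mathcal H=1$. Throughout, we assume:
\begin{center}
(A)\quad $P$ and $Q$ are irreducible and aperiodic, and they have the same zero entries.
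\end{center}
The last condition says that both divergence rates are finite. We also write $P,Q$ for the laws of the process, $\pi_P,\pi_Q$ for the stationary pmfs, and $P_m,Q_m$ for the laws of $W_0^m$. The common support of $P_m$ and $Q_m$ is $\Omega_m$. Logarithms are natural.

Fix a block length $k$. At time $t=1,2,\ldots$, the sensor sends $M_t\in\mathcal M^{(k)}$, a function of $X_0^{tk}$ and of the earlier feedback. Knowing $M_1,\ldots,M_t$ and $Y_0^{tk}$, the decision center either stops and declares $\hat{\mathcal H}\in\{0,1\}$, or asks for another block by returning a symbol from a set $\mathcal N^{(k)}$. The case $|\mathcal N^{(k)}|=1$ is the \emph{stop-feedback} of \cite{ST}. We call the general case \emph{zero-rate feedback}. In both cases we require
\begin{equation}\label{eq:zero}
\rho_k\triangleq\frac1k\log\big(|\mathcal M^{(k)}|\,(|\mathcal N^{(k)}|+2)\big)\to0\qquad(k\to\infty).
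\end{equation}
Let $T$ be the stopping time, $\alpha=P(\hat{\mathcal H}\ne0)$ and $\beta=Q(\hat{\mathcal H}\ne1)$. Never stopping counts as an error. Tests are indexed by $k$ and by a nominal number of blocks $n$. For probabilities $p=p_{k,n}$, put
\[
\ex(p)\triangleq\liminf_{k\to\infty}\liminf_{n\to\infty}\frac1{nk}\log\frac1{p_{k,n}}.
\]

\begin{definition}
Let $\theta_1,\theta_2\in(0,\infty)$ and $\gamma\in(0,\infty]$. The pair $(\theta_1,\theta_2)$ is \emph{$\gamma$-achievable} if some family of tests satisfies $\ex(\alpha)\ge\theta_1$, $\ex(\beta)\ge\theta_2$ and
\begin{equation}\label{eq:overrun}
\ex\big(P(T>n)+Q(T>n)\big)\ge\gamma.
\end{equation}
It is \emph{achievable in mean} if the same holds with \eqref{eq:overrun} replaced by
\begin{equation}\label{eq:mean}
\max\{\E_P[T],\E_Q[T]\}\le n.
\end{equation}
The \emph{Stein exponent} $\theta^*$ is the supremum of $\ex(\beta)$ over families that satisfy \eqref{eq:mean} and have $\alpha\to0$ as $n\to\infty$ for all large $k$.
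\end{definition}

Fixed-length tests are covered by $\gamma=\infty$.

\begin{remark}\label{rem:model}
The order of limits is that of \cite{ST}. We take the message sets to be the same at all times, so that \eqref{eq:zero} is uniform in $t$. We also let the type-I error vanish. Under a fixed bound $\alpha\le\epsilon$, a test could reject at once with probability nearly $\epsilon$ and use the saved samples on the other runs, much as bits are saved in \cite{SW}. This multiplies the exponent by $1/(1-\epsilon)$, so the formula of \cite{ST} should be read as the limit $\epsilon\to0$.
\end{remark}

\section{Main Results}

For a path $w=(x,y)\in\Omega_m$, let $\partial w=(w_0,w_m)$ be its pair of end states. Let $\mathcal L_m$ be the linear space of functions on $\Omega_m$ of the form
\[
\phi(w)=a(x,\partial w)+b(y,\partial w).
\]
For pmfs $R,R'$ on $\Omega_m$, write $R\equiv R'$ if they give the same law to $(X_0^m,\partial W)$ and the same law to $(Y_0^m,\partial W)$. Equivalently, $\E_R\phi=\E_{R'}\phi$ for all $\phi\in\mathcal L_m$. For $r\ge0$, define
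\begin{equation}\label{eq:F}
F_m(r)\triangleq\frac1m\min\big\{D(R'\|Q_m):\ R'\equiv R,\ D(R\|P_m)\le mr\big\},\qquad F(r)\triangleq\lim_{m\to\infty}F_m(r).
\end{equation}
The minimum is over both $R$ and $R'$. Define $G_m$ and $G$ by exchanging $P$ and $Q$. We write $F(0^+)=\lim_{r\downarrow0}F(r)$, which is at most $F(0)$.

\begin{theorem}\label{thm:gamma}
Assume (A). The limit in \eqref{eq:F} exists for all $r\ge0$, and $F(0)=\inf_mF_m(0)$. For $\gamma\in(0,\infty]$ and either kind of feedback, a positive pair $(\theta_1,\theta_2)$ is $\gamma$-achievable if and only if
\begin{equation}\label{eq:region}
\theta_2\le F(\min\{\theta_1,\gamma\})\quad\text{and}\quad\theta_1\le G(\min\{\theta_2,\gamma\}).
\end{equation}
To come within $\eta$ of the three exponents, stop-feedback and a total of $O(\log(1/\eta))$ bits from the sensor suffice, independently of the sample size.
\end{theorem}

\begin{theorem}\label{thm:mean}
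Assume (A). With zero-rate feedback, $\theta^*=F(0)$, and a positive pair is achievable in mean if and only if $\theta_1\le G(0)$ and $\theta_2\le F(0)$. It suffices to take $|\mathcal M^{(k)}|=4|\mathcal X|$ and $|\mathcal N^{(k)}|=|\mathcal Y|$.

With stop-feedback, $F(0^+)\le\theta^*\le F(0)$, and every positive pair with $\theta_1\le G(0^+)$ and $\theta_2\le F(0^+)$ is achievable in mean.
\end{theorem}

Call $(P,Q)$ \emph{locally indistinguishable} if the process $(X_i)$ has the same law under both hypotheses, and so does the process $(Y_i)$. The stationary analogue of \eqref{eq:iid} is then zero, since $\tilde P=Q$ is feasible.

\begin{theorem}\label{thm:example}
There is a locally indistinguishable pair on eight states that satisfies (A), has both divergence rates equal to $\frac13\log3$, and has
\[
F(0^+)=F(0)=G(0^+)=G(0)=\tfrac13\log3.
\]
\end{theorem}

Thus two end states, which carry a bounded amount of information, can change the minimum in \eqref{eq:F} by an amount linear in $m$. The next theorem shows that one cannot tell in general whether they do.

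\begin{theorem}\label{thm:halt}
There is an algorithm that maps each Turing machine $\mathsf M$ to a locally indistinguishable pair of rational matrices $(P,Q)$, satisfying (A) and with both divergence rates equal to $\frac13\log3$, such that:
\begin{enumerate}
\item if $\mathsf M$ halts on the blank tape, then $F(0)=G(0)=0$;
\item otherwise, $F(0^+)\ge\frac16\log3$ and $G(0^+)\ge\frac16\log3$.
\end{enumerate}
Hence, for either kind of feedback, no algorithm computes $\theta^*$ with error less than $\frac1{12}\log3$ for all rational pairs satisfying (A).
\end{theorem}

In the proofs, we fix $c>0$ such that $P_m(w),Q_m(w)\ge e^{-cm}$ for all $m\ge1$ and $w\in\Omega_m$. We also fix $d\ge1$ such that any two states are joined by an allowed path of exactly $d$ steps. Each $F_m$ is convex and nonincreasing with values in $[0,c]$, so
\begin{equation}\label{eq:cont}
F_m(r')\le F_m(r)+c\,(1-r'/r),\qquad0\le r'<r.
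\end{equation}
The limits in \eqref{eq:F} are shown to exist at the end of Section~\ref{sec:ach}. Until then, they are read as lower limits.

\subsection{Proof of Converse for Theorems~\ref{thm:gamma} and~\ref{thm:mean}}\label{sec:conv}

We begin with an inequality for product measures. A \emph{rectangle} is a product $\mathcal A\times\mathcal B$ of a set of sequences at one terminal and a set of sequences at the other.

\begin{lemma}\label{lem:transfer}
Consider a finite family of pairs $(\mu,\nu)$ of pmfs on a finite set $\mathcal U\times\mathcal V$. Suppose that in each pair, $\mu$ and $\nu$ have the same support and the same two marginals. Then there is $C\ge1$ such that, for all $N$, all pairs $(\mu_1,\nu_1),\ldots,(\mu_N,\nu_N)$ from the family, and all rectangles $\mathcal C\subseteq\mathcal U^N\times\mathcal V^N$,
\[
(\nu_1\otimes\cdots\otimes\nu_N)(\mathcal C)\ge\big[(\mu_1\otimes\cdots\otimes\mu_N)(\mathcal C)\big]^C.
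\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:lemma}.
\end{IEEEproof}

For full support, Lemma~\ref{lem:transfer} follows from reverse hypercontractivity \cite{MOS}. Related bounds without full support are studied in \cite{HHM}. We apply the lemma to blocks of the source whose end states are given.

\begin{lemma}\label{lem:rect}
Fix $l\ge1$, $r\ge0$ and $\eta>0$. There is $\delta>0$ such that the following hold for all large $m$.
\begin{enumerate}
\item[(a)] Every partition of $\mathcal X^{m+1}\times\mathcal Y^{m+1}$ into at most $e^{m\delta}$ rectangles contains a rectangle $\mathcal C$ with
\[
P_m(\mathcal C)\ge e^{-m(r+cd/l+\eta)},\qquad Q_m(\mathcal C)\ge e^{-m(F_l(r)+cd/l+\eta)}.
\]
\item[(b)] Every rectangle with $P_m(\mathcal C)\ge e^{-m\delta}$ has $Q_m(\mathcal C)\ge e^{-m(F_l(0)+\eta)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $N=\lceil m/l\rceil$. We regard a rectangle also as an event on longer paths.

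(a) Take a minimizing pair for $F_l(r)$ and mix both members with the same small multiple of $P_l$. This gives $R\equiv R'$, both positive on $\Omega_l$, with
\[
D(R\|P_l)\le l(r+\eta/4),\qquad D(R'\|Q_l)\le l(F_l(r)+\eta/4).
\]
Fix a $d$-step path between each ordered pair of states. Draw $N$ independent blocks from $R$, and join the end of each to the start of the next by the fixed path. Let $\hat R$ be the law of the resulting path, which has at least $m$ steps. Define $\hat R'$ from $R'$ in the same way.

The list of end states of all blocks has the same law under $\hat R$ and $\hat R'$. Given this list, the joining paths are fixed and the blocks are independent, with laws $R(\cdot|\partial w)$ or $R'(\cdot|\partial w)$. These two conditional laws have the same support and marginals. Lemma~\ref{lem:transfer}, followed by Jensen's inequality over the list, gives
\begin{equation}\label{eq:transfer}
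\hat R'(\mathcal C)\ge\hat R(\mathcal C)^C
\end{equation}
for every rectangle, with $C$ independent of $m$. Some member $\mathcal C$ of the partition has $\hat R(\mathcal C)\ge e^{-m\delta}$, and hence $\hat R'(\mathcal C)\ge e^{-Cm\delta}$.

Each joining path has conditional probability at least $e^{-cd}$. For a path $w$ with blocks $w^{(1)},\ldots,w^{(N)}$, it follows that
\[
\log\frac{\hat R'(w)}{Q(w)}\le Ncd+\sum_{j=1}^N\log\frac{R'(w^{(j)})}{Q_l(w^{(j)})}.
\]
Put $s=N(cd+lF_l(r)+l\eta/2)$. By Hoeffding's inequality, the right side exceeds $s$ with $\hat R'$-probability at most $e^{-\kappa m}$, where $\kappa>0$ depends on neither $m$ nor $\delta$. Therefore
\begin{equation}\label{eq:change}
Q_m(\mathcal C)\ge e^{-s}\big(e^{-Cm\delta}-e^{-\kappa m}\big).
\end{equation}
If $C\delta<\min\{\kappa,\eta/4\}$, this is the required bound for large $m$. The bound on $P_m(\mathcal C)$ follows in the same way from $\hat R$.

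(b) Take $R'\equiv P_l$, positive on $\Omega_l$, with $D(R'\|Q_l)\le l(F_l(0)+\eta/4)$. Let $\hat R=P_{Nl}$. To define $\hat R'$, draw $W_0$ from $\pi_P$, and then draw $N$ consecutive blocks, each from $R'$ conditioned to start where the path currently ends. The list of end states again has the same law under $\hat R$ and $\hat R'$, and the blocks are independent given the list. So \eqref{eq:transfer} holds.

Up to a bounded term, $\log(\hat R'/Q)$ is the sum over the blocks of $\log[R'(w|w_0)/Q_l(w|w_0)]$. Under $\hat R'$, the blocks form a stationary irreducible finite chain, and each term has mean $D(R'\|Q_l)-D(\pi_P\|\pi_Q)$. By the large deviation bound for such chains \cite[Sec.~3.1]{DZ}, $\log(\hat R'/Q)$ exceeds $s=Nl(F_l(0)+\eta/2)$ with exponentially small probability. We conclude as in \eqref{eq:change}.
\end{IEEEproof}

Now consider a test with zero-rate feedback. A transcript is consistent with $(x,y)$ exactly when the sensor's symbols are consistent with $x$ and the decision center's symbols are consistent with $y$. The transcripts up to time $t$, including any decision, therefore partition the observations into at most $e^{tk\rho_k}$ rectangles.

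Let $(\theta_1,\theta_2)$ be $\gamma$-achievable and put $r=\min\{\theta_1,\gamma\}$. Choose $0<r'<r$, and then $l$ and $\eta$ with $r'+cd/l+\eta<r$. For large $k$ and then large $n$, Lemma~\ref{lem:rect}(a), with $r'$ in place of $r$, applies to the transcripts up to time $n$. The rectangle it provides has $P$-probability larger than $\alpha+P(T>n)$. On this rectangle, the test must therefore have stopped and declared $0$, so its $Q$-probability is at most $\beta$. With \eqref{eq:cont}, we get
\begin{equation}\label{eq:convF}
\theta_2\le F_l(r)+c\,(1-r'/r)+cd/l+\eta.
\end{equation}
Letting $l\to\infty$, $\eta\to0$ and $r'\uparrow r$ gives $\theta_2\le F(r)$. The other inequality in \eqref{eq:region} is symmetric.

Next, suppose that \eqref{eq:mean} holds and that $\alpha\to0$. Fix $\lambda>0$ and let $t=\lfloor(1+\lambda)n\rfloor$. Markov's inequality gives
\[
P(T\le t,\ \hat{\mathcal H}=0)\ge\frac{\lambda}{1+\lambda}-\alpha.
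\]
For any $\delta>0$, large $k$ and large $n$, some accepting rectangle thus has $P$-probability at least $e^{-tk\delta}$. Lemma~\ref{lem:rect}(b) yields $\ex(\beta)\le(1+\lambda)(F_l(0)+\eta)$, and so $\ex(\beta)\le F(0)$. This bound and its mirror image prove the converse parts of Theorem~\ref{thm:mean}.

\subsection{Proof of Achievability for Theorems~\ref{thm:gamma} and~\ref{thm:mean}}\label{sec:ach}

The sensor does not know the end states, and the local terms $a$ and $b$ of a good statistic may be far larger than their sum. The next lemma deals with both difficulties.

\begin{lemma}\label{lem:scheme}
For $0<\eta<c$ there is an integer $K$, with $\log K=O(\log(1/\eta))$ as $\eta\to0$, such that the following holds. Whenever $m\ge1$, $r\ge0$ and $0\le\theta<F_m(r)$, some test on $W_0^m$ uses a single message with $K$ values and has
\[
\alpha\le e^{-m(r-\eta)},\qquad\beta\le e^{-m(\theta-\eta)}.
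\]
\end{lemma}

\begin{IEEEproof}
Consider the compact convex sets
\[
\mathcal K_0=\{R:D(R\|P_m)\le mr\},\qquad\mathcal K_1=\{R':D(R'\|Q_m)\le m\theta\}.
\]
Map each pmf linearly to the pair of laws of $(X_0^m,\partial W)$ and $(Y_0^m,\partial W)$. Since $\theta<F_m(r)$, the images of $\mathcal K_0$ and $\mathcal K_1$ are disjoint. A separating hyperplane gives $\phi=a+b\in\mathcal L_m$ whose mean is positive on $\mathcal K_0$ and negative on $\mathcal K_1$. Scale it so that $\max_{\Omega_m}|\phi|=1$, and put $\lambda=\eta/c$.

We have $P_m(\phi\le0)<e^{-mr}$, since otherwise $P_m(\cdot|\phi\le0)$ would lie in $\mathcal K_0$. Suppose that $\phi(w^*)=1$ for some $w^*$. If $Q_m(\phi\ge-\lambda)\ge e^{-m(\theta-\eta)}$, then by convexity
\[
R'=(1-\lambda)\,Q_m(\cdot|\phi\ge-\lambda)+\lambda\,\delta_{w^*}
\]
satisfies $D(R'\|Q_m)\le m(\theta-\eta)+\lambda cm=m\theta$. But $\E_{R'}\phi\ge\lambda^2>0$, a contradiction. The case $\phi(w^*)=-1$ is symmetric. In either case, there is $s\in\{-\lambda,0\}$ with
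\begin{equation}\label{eq:margin}
P_m(\phi\le s+\lambda)\le e^{-m(r-\eta)},\qquad Q_m(\phi\ge s)\le e^{-m(\theta-\eta)}.
\end{equation}

The integer $J=\lfloor2a/\lambda\rfloor+\lfloor2b/\lambda\rfloor$ satisfies $\phi-\lambda<\lambda J/2\le\phi$. It lies in $(-2/\lambda-2,\,2/\lambda]$, so it is determined by its residue modulo $K_0=\lceil4/\lambda\rceil+2$. The sensor sends $X_0$, $X_m$ and, for every $e\in\mathcal W^2$, the residue of $\lfloor2a(X_0^m,e)/\lambda\rfloor$ modulo $K_0$. The decision center then knows $\partial W$, selects the corresponding residue and recovers $J$. It accepts if $\lambda J/2>s$. The error bounds follow from \eqref{eq:margin}, and $K=|\mathcal X|^2K_0^{|\mathcal W|^2}$.
\end{IEEEproof}

\emph{Tests for Theorem~\ref{thm:gamma}.} Assume \eqref{eq:region} and fix a small $\eta>0$. For all large lengths, Lemma~\ref{lem:scheme} and its mirror image give a test $\mathsf A$ with exponents $(\min\{\theta_1,\gamma\},\theta_2)$ and a test $\mathsf B$ with exponents $(\theta_1,\min\{\theta_2,\gamma\})$, each up to a loss of $2\eta$. If $\theta_1\le\gamma$, use $\mathsf A$ at time $n$. If $\theta_2\le\gamma$, use $\mathsf B$.

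Otherwise, run both tests at time $n$ and stop if they agree. If they disagree, continue to time $Ln$ and use $\mathsf A$ at that length, where the integer $L\ge2$ satisfies $L(\gamma-2\eta)\ge\theta_1$. A disagreement requires one of the two tests to err, and a wrong decision at time $n$ requires both to err. Hence, with $m=nk$,
\[
P(T>n),\,Q(T>n)\le2e^{-m(\gamma-2\eta)},\qquad\alpha\le2e^{-m(\theta_1-2\eta)},\qquad\beta\le2e^{-m(\theta_2-2\eta)}.
\]
The sensor sends at most three messages with $K$ values each, and only stop-feedback is used. Taking $\eta=1/k$ satisfies \eqref{eq:zero} and removes the loss.

\emph{Tests for Theorem~\ref{thm:mean} with stop-feedback.} Run the first stage of the two-stage test at time $n-1$. The second stage is exponentially unlikely, so \eqref{eq:mean} holds for large $n$. Letting $\gamma$ tend to zero slowly with $k$ gives every positive pair with $\theta_1\le G(0^+)$ and $\theta_2\le F(0^+)$. Lemma~\ref{lem:scheme} with $0<\eta<r$ and $r\downarrow0$ gives $\theta^*\ge F(0^+)$.

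\emph{Tests for Theorem~\ref{thm:mean} with zero-rate feedback.} The minimizer $R^*$ for $F_k(0)$ is the I-projection of $Q_k$ onto a linear family that contains $P_k$, which is positive on $\Omega_k$. Hence $R^*$ is positive on $\Omega_k$ and $\log(R^*/Q_k)\in\mathcal L_k$ \cite[Sec.~3]{CS}. The function
\[
\phi(w)=\log\frac{R^*(w|w_0)}{Q_k(w|w_0)}=a(x,\partial w)+b(y,\partial w)
\]
is also in $\mathcal L_k$, and it satisfies
\[
\E_Q[e^\phi|W_0]=1,\qquad\E_P\phi=\E_{R^*}\phi=kF_k(0)-D(\pi_P\|\pi_Q).
\]

At time $t$, the sensor includes $X_{tk}$ in its message and the decision center returns $Y_{tk}$. When $M_t$ is formed, both terminals thus know the end states of the blocks $W_{(j-1)k}^{jk}$ for $2\le j\le t-1$. As in the one-bit scheme of \cite{Han}, the sensor reports whether the average of $a$ over these blocks is at least $\E_Pa-1$. The decision center checks whether the average of $b$ is at least $\E_Pb-1$. If both hold, we say that the null is \emph{certified}. A second bit is used in the same way to certify the alternative.

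Suppose that $F(0),G(0)>0$, and take $k$ large, so that $\E_P\phi>2$ and likewise for the mirror statistic. Stop at the first $t\ge n-1$ at which a hypothesis is certified, and declare a certified hypothesis. The true one fails to be certified at time $t$ with probability exponentially small in $t$, so \eqref{eq:mean} holds for large $n$. Under $Q$, the product of $e^\phi$ over the blocks is a nonnegative martingale with mean one. Its maximal inequality gives
\[
\beta\le\exp\big(-(n-3)(\E_P\phi-2)\big).
\]
Thus $\ex(\beta)\ge F(0)$, and symmetrically $\ex(\alpha)\ge G(0)$. For the Stein exponent, stop at time $n$ and accept exactly when the null is certified. This gives $\theta^*\ge F(0)$.

\emph{Existence of the limits.} Let $r>0$ and $0\le\theta<\limsup_mF_m(r)$. If there is no such $\theta$, the limit is zero. Otherwise Lemma~\ref{lem:scheme} gives, for infinitely many $m$, a test that partitions the observations into at most $2K$ rectangles. If $r'+cd/l+2\eta<r$, the argument leading to \eqref{eq:convF} bounds $\theta-\eta$ by the right side of \eqref{eq:convF}. Hence $\theta\le\liminf_lF_l(r)$, and the limit exists.

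For $r=0$, draw a path from the minimizer for $F_m(0)$, and continue it with the minimizer for $F_l(0)$ conditioned on its first state. The resulting law $R'$ satisfies $R'\equiv P_{m+l}$ and
\[
D(R'\|Q_{m+l})=mF_m(0)+lF_l(0)-D(\pi_P\|\pi_Q).
\]
So $mF_m(0)$ is subadditive, and $F_m(0)$ converges to its infimum. This completes the proofs of Theorems~\ref{thm:gamma} and~\ref{thm:mean}.

\subsection{Proof of Theorem~\ref{thm:example}}

Both of our constructions use the following lower bound.

\begin{lemma}\label{lem:lower}
Let $h:\mathcal W\to\mathbb R$ and $\phi_m\in\mathcal L_m$. Suppose that $|\phi_m-\sum_{i=1}^mh(W_i)|$ and $\E_Qe^{\phi_m}$ are bounded uniformly in $m$. Then $F(0^+)\ge\E_Ph$.
\end{lemma}
\begin{IEEEproof}
Let $(R,R')$ be feasible in \eqref{eq:F} and let $s>0$. The variational formula for divergence gives
\[
D(R'\|Q_m)\ge\E_{R'}\phi_m-O(1)=\E_R\phi_m-O(1)\ge-\frac{mr+\log\E_Pe^{-s\phi_m}}{s}-O(1).
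\]
Hence $F(r)\ge-(r+\Lambda(-s))/s$, where $\Lambda(s)=\lim_m\frac1m\log\E_P\exp(s\sum_{i=1}^mh(W_i))$. The function $\Lambda$ is differentiable, with $\Lambda(0)=0$ and $\Lambda'(0)=\E_Ph$ \cite[Sec.~3.1]{DZ}. Let $r\downarrow0$ and then $s\downarrow0$.
\end{IEEEproof}

Consider a device that alternates between on and off periods of independent lengths in $\{1,2\}$. Under $P$, an on period has length $2$ with probability $3/4$, and an off period has length $2$ with probability $1/4$. Under $Q$, these probabilities are exchanged. Let $X_i$ be the time since the device was last switched on, and let $Y_i$ be the time since it was last switched off.

The indicator that the device is on is $S_i=\mathbf1\{X_i<Y_i\}$. The pair $(X_i,Y_i)$ is a Markov chain on $(0,1),(0,2),(1,2),(1,3)$ and their four mirror images. It is irreducible and has cycles of lengths $2$ and $3$, so (A) holds. Each terminal sees the age process of a stationary renewal process whose period is the sum of one on length and one off length. This sum has the same law under both hypotheses, so the pair is locally indistinguishable.

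An on period of length $\ell$ contributes $(2\ell-3)\log3$ to the log-likelihood ratio, and an off period of length $\ell$ contributes the negative of this. Since the periods alternate,
\[
\log\frac{P_m}{Q_m}=\phi_m+O(1),\qquad\phi_m\triangleq2\log3\sum_{i=1}^m(2S_i-1).
\]
In particular, $\E_Qe^{\phi_m}$ is bounded. As $\E_PS_i=7/12$, the divergence rate is $\frac13\log3$. Now $S_i-S_{i-1}=\mathbf1\{X_i=0\}-\mathbf1\{Y_i=0\}$, so
\begin{equation}\label{eq:checksum}
\sum_{i=1}^mS_i=mS_0+\sum_{i=1}^m(m+1-i)\mathbf1\{X_i=0\}-\sum_{i=1}^m(m+1-i)\mathbf1\{Y_i=0\}.
\end{equation}
Thus $\phi_m\in\mathcal L_m$, and Lemma~\ref{lem:lower} gives $F(0^+)\ge\frac13\log3$. The choice $R'=P_m$ gives $F(0)\le\frac13\log3$. The same argument applies to $G$, which proves the theorem.

The two sums on the right of \eqref{eq:checksum} are position-weighted checksums of the kind used by Varshamov and Tenengolts \cite{VT}. They are not functions of the empirical frequencies of short patterns, which is why the stationary formula misses them.

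\subsection{Proof of Theorem~\ref{thm:halt}}

We hide the preceding example in the steps of a computation. The checksum will survive exactly when the computation graph has no cycle.

\emph{The computation graph.} Let $\mathsf M$ be deterministic, with a one-way infinite tape and its head initially on the first cell. A \emph{clocked configuration} is a word of length $L\ge3$ that records the contents of $L$ tape cells, the head and its state, and one clock mark at a position in $\{1,\ldots,L\}$. Define a partial, length-preserving map $\sigma$ as follows.
\begin{itemize}
\item If the mark is not at $L$, perform one step of $\mathsf M$ and move the mark one place to the right. A halted machine stays as it is, and a head that would leave the $L$ cells stays in place.
\item If the mark is at $L$ and the machine has halted, go to the initial blank configuration of length $L$ with the mark at $1$.
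\item If the mark is at $L$ and the machine has not halted, $\sigma$ is undefined.
\end{itemize}
We add three new one-letter words $\mathtt0,\mathtt1,\mathtt2$, with $\sigma\mathtt0=\mathtt1$, $\sigma\mathtt1=\mathtt2$ and $\sigma\mathtt2$ undefined.

A periodic orbit of $\sigma$ must use the second rule. It therefore contains an initial configuration followed by $L-1$ genuine steps of $\mathsf M$ that end in a halted state. Conversely, if $\mathsf M$ halts, such an orbit exists for large $L$. Thus
\begin{equation}\label{eq:orbit}
\sigma\text{ has a periodic orbit}\iff\mathsf M\text{ halts on the blank tape}.
\end{equation}

\emph{The source.} A \emph{frame} is a triple $(z,\sigma z,\sigma^2z)$, written on three parallel tracks and followed by an end symbol on each track. The frames form a regular language, because a finite automaton can check the format of a configuration and each of the rules above. Compute a deterministic automaton for this language in which every transition is used by some frame and the initial state is not revisited. Let the end symbol lead back to the initial state, and give the transitions positive rational probabilities. The resulting random walk produces i.i.d.\ frames, and every frame has positive probability.

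The frame of $z=\mathtt0$ has length $2$. The other frames have lengths at least $4$, and their conditional mean length is a computable rational number. We choose the probability of $z=\mathtt0$ so that the mean frame length is $3$.

Let $z_j$ be the first word of frame $j$. Independently of the frames, draw independent bits $B_j\sim\mathrm{Bern}(p)$ and $I_j\sim\mathrm{Bern}(1-p)$, where $p=3/4$ under $P$ and $p=1/4$ under $Q$. During frame $j$, the sensor and the decision center respectively read, one letter per sample, the words
\begin{equation}\label{eq:words}
u_j=\sigma^{B_j+I_j}z_j,\qquad v_j=\sigma^{I_j+B_{j+1}}z_j,
\end{equation}
each followed by the end symbol.

Both current letters are functions of a finite Markov chain $S_i$, whose state consists of the current transition of the automaton and the bits $(B_j,I_j,B_{j+1})$. This chain is irreducible, and it is aperiodic because frames of lengths $2$ and $5$ occur. We take its stationary version and identify its states with the elements of a cyclic group. Let $A_i$ be i.i.d.\ uniform on this group and independent of everything else, and set
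\[
X_i=(\text{sensor's letter},\ A_i),\qquad Y_i=(\text{decision center's letter},\ A_i+S_i).
\]
Then $W_i$ is in one-to-one correspondence with $(S_i,A_i)$. It is therefore a Markov chain with rational transition probabilities, and (A) holds.

The sums $B_j+I_j$ are i.i.d.\ with the same law under both hypotheses, and so are the sums $I_j+B_{j+1}$. Each of the sequences $(A_i)$ and $(A_i+S_i)$, taken alone, is i.i.d.\ uniform and independent of $(S_i)$. So the pair is locally indistinguishable. Each frame brings two new bits, each with divergence $\frac12\log3$ in either direction. Both divergence rates are thus $\frac13\log3$.

In the window $0,\ldots,m$, let frame $0$ contain time $0$. Let $1,\ldots,N$ be the frames strictly between frame $0$ and the frame containing time $m$. Either terminal can determine $N$ from its end symbols.

\emph{Case 1: $\mathsf M$ halts.} Let $\mathcal O$ be a periodic orbit, which exists by \eqref{eq:orbit}. Every $z\in\mathcal O$ has positive probability. We may therefore generate the frames by first \emph{marking} each one independently with a small positive probability, in such a way that $z_j$ is uniform on $\mathcal O$ in a marked frame. Since $\sigma$ permutes $\mathcal O$, in a marked frame each of $u_j$ and $v_j$, taken alone, is uniform on $\mathcal O$ whatever the bits are.

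Generate the source under $P$. If at least two of the frames $1,\ldots,N$ are marked, let $j_1<j_2$ be the first and the last, and redraw the bits
\begin{equation}\label{eq:redraw}
B_{j_1+1},\ I_{j_1+1},\ B_{j_1+2},\ \ldots,\ I_{j_2-1},\ B_{j_2}
\end{equation}
independently from their laws under $Q$. Otherwise change nothing. Let $R'$ be the law of the resulting path $W_0^m$.

We claim that $R'\equiv P_m$. Condition on the marks, the frame boundaries, all $z_j$ with $j\ne j_1,j_2$, and all bits outside \eqref{eq:redraw}. This fixes $S_0$, $S_m$ and all words outside frames $j_1,\ldots,j_2$. Both before and after the redrawing, $u_{j_1}$ and $u_{j_2}$ are independent and uniform on $\mathcal O$. They are also independent of the sums $B_j+I_j$, $j_1<j<j_2$, whose joint law has not changed. Hence the joint law of the sensor's letters and $(S_0,S_m)$ is unchanged. The same holds for the decision center, using the sums $I_j+B_{j+1}$. Finally, each of $(A_i)$ and $(A_i+S_i)$ is uniform and independent of $(S_i)$, and together with $(S_0,S_m)$ it determines $\partial W$. This proves the claim.

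The frames, the marks and $(A_i)$ can be generated in the same way for $R'$ and $Q_m$. By data processing, $D(R'\|Q_m)$ is at most $\frac12\log3$ times the expected number of bits among $B_0,I_0,\ldots,B_{N+2}$ that are not redrawn. Let $\Delta_0$ be the distance from time $0$ to the next marked frame, and let $\Delta_m$ be the distance from time $m$ back to the previous one, not counting the frames that contain these times. The number of bits not redrawn is $O(1+\min\{m,\Delta_0+\Delta_m\})$. Both distances are finite almost surely, and by stationarity their laws do not depend on $m$. So $D(R'\|Q_m)=o(m)$ and $F(0)=0$. By symmetry, $G(0)=0$.

\emph{Case 2: $\mathsf M$ does not halt.} There are finitely many words of each length. By \eqref{eq:orbit}, $\sigma$ can therefore be applied to a word $z$ only a finite number $\Phi(z)$ of times, and $\Phi(\sigma z)=\Phi(z)-1$. From \eqref{eq:words}, $B_{j+1}-B_j=\Phi(u_j)-\Phi(v_j)$. It follows that
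\[
\sum_{j=1}^NB_{j+1}=NB_1+\sum_{j=1}^N(N+1-j)\Phi(u_j)-\sum_{j=1}^N(N+1-j)\Phi(v_j).
\]
The bit $B_1$ is a function of $W_0$, and $N$ is known to both terminals. Hence
\[
\phi_m\triangleq\log3\sum_{j=1}^N(2B_{j+1}-1)
\]
belongs to $\mathcal L_m$. The bits are independent of $N$, so $\E_Qe^{\phi_m}=1$. Let $h$ equal $(2B_{j+1}-1)\log3$ at the end symbol of frame $j$, and zero elsewhere. Then $\phi_m-\sum_{i=1}^mh(W_i)$ is bounded, and $\E_Ph=\frac13\cdot\frac12\log3$. Lemma~\ref{lem:lower} gives $F(0^+)\ge\frac16\log3$. Using $-\phi_m$ gives the same bound for $G(0^+)$.

By Theorem~\ref{thm:mean}, for either kind of feedback, $\theta^*=0$ in Case~1 and $\theta^*\ge\frac16\log3$ in Case~2. An approximation with error less than $\frac1{12}\log3$ would therefore decide the halting problem. This proves the theorem.

\section{Proof of Lemma~\ref{lem:transfer}}\label{sec:lemma}

We first prove a single-letter inequality. Fix a pair $(\mu,\nu)$ from the family and delete the letters of probability zero. For a pmf $\tau$ on the common support, put
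\[
\Delta(\tau)\triangleq D(\tau\|\tau_U\mu_{V|U})+D(\tau\|\tau_V\mu_{U|V}).
\]
We claim that there is a constant $C_1$ such that
\begin{equation}\label{eq:single}
\E_\tau\psi\le C_1\Delta(\tau)
\end{equation}
for all such $\tau$ and all $\psi(u,v)=a(u)+b(v)$ with $\E_\nu[e^\psi|U]=1$.

View the support as a bipartite graph. Conditioning on a connected component does not change the conditional laws of one letter given the other, and it leaves $\mu$ and $\nu$ with equal marginals. Both sides of \eqref{eq:single} are averages of their conditional versions, with the weights that $\tau$ gives to the components. We may therefore assume that the graph is connected.

Consider the linear map $\zeta\mapsto(\zeta-\zeta_U\mu_{V|U},\ \zeta-\zeta_V\mu_{U|V})$ on signed measures on the support. If $\zeta$ is in its kernel, then $\zeta/\mu$ is a function of $u$ alone and also of $v$ alone, so it is constant by connectedness. The map is thus injective on signed measures of total mass zero. Applying it to $\tau-\mu$ and using Pinsker's inequality gives
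\begin{equation}\label{eq:pinsker}
\|\tau-\mu\|_1^2\le C_2\Delta(\tau)
\end{equation}
for a constant $C_2$.

Let $q$ be the least positive value of $\nu$. If $\|\tau-\mu\|_1\le q$, then $\tau'=\tau+\nu-\mu$ is a pmf on the support with the same marginals as $\tau$. Since $\E_\nu e^\psi=1$,
\[
\E_\tau\psi=\E_{\tau'}\psi\le D(\tau'\|\nu)\le\sum\frac{(\tau'-\nu)^2}{\nu}\le\frac{\|\tau-\mu\|_1^2}{q}.
\]
If $\|\tau-\mu\|_1>q$, we use $\psi\le\log(1/q)$ on the support to get
\[
\E_\tau\psi\le q^{-2}\log(1/q)\,\|\tau-\mu\|_1^2.
\]
In both cases, \eqref{eq:single} follows from \eqref{eq:pinsker}. As the family is finite, one constant $C_1$ serves all its pairs.

Now let $\mu=\bigotimes_i\mu_i$, $\nu=\bigotimes_i\nu_i$ and $\mathcal C=\mathcal A\times\mathcal B$. We may assume that $p=\mu(\mathcal C)>0$. Put $\tau=\mu(\cdot|\mathcal C)$, so that $D(\tau\|\mu)=\log(1/p)$. For $\varepsilon>0$, define
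\[
g_0(v_1^N)=\mathbf1_{\mathcal B}(v_1^N)+\varepsilon,\qquad g_i(u_1^i,v_{i+1}^N)=\sum_{v_i}\nu_i(v_i|u_i)\,g_{i-1}(u_1^{i-1},v_i^N).
\]
Then $g_N(u_1^N)=\nu(\mathcal B|u_1^N)+\varepsilon$. Since $U_1^N$ has the same law under $\mu$ and $\nu$,
\begin{equation}\label{eq:jensen}
\nu(\mathcal C)+\varepsilon\ge\E_\mu[\mathbf1_{\mathcal A}\,g_N]\ge p\,\E_\tau g_N\ge p\exp(\E_\tau\log g_N).
\end{equation}

Let $\psi_i=\log g_{i-1}-\log g_i$. On $\mathcal C$ we have $g_0\ge1$, and so $-\log g_N\le\sum_i\psi_i$. For each value of $Z_i=(U_1^{i-1},V_{i+1}^N)$, the function $\psi_i$ is a function of $v_i$ plus a function of $u_i$, and $\sum_{v_i}\nu_i(v_i|u_i)e^{\psi_i}=1$. Apply \eqref{eq:single} to the conditional law of $(U_i,V_i)$ given $Z_i$ under $\tau$, and average over $Z_i$. In the notation of conditional divergence, this gives
\begin{equation}\label{eq:step}
\E_\tau\psi_i\le C_1\Big[D\big(\tau_{V_i|U_1^i,V_{i+1}^N}\,\big\|\,\mu_{V_i|U_i}\,\big|\,\tau\big)+D\big(\tau_{U_i|U_1^{i-1},V_i^N}\,\big\|\,\mu_{U_i|V_i}\,\big|\,\tau\big)\Big].
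\end{equation}
By convexity, the first divergence does not decrease if $U_1^i$ is replaced by $U_1^N$ in the conditioning. By the chain rule, its sum over $i$ is then at most
\[
D\big(\tau_{V_1^N|U_1^N}\,\big\|\,\mu_{V_1^N|U_1^N}\,\big|\,\tau\big)\le D(\tau\|\mu)=\log(1/p).
\]
The sum of the second divergences in \eqref{eq:step} obeys the same bound, by replacing $V_i^N$ with $V_1^N$. Hence $-\E_\tau\log g_N\le2C_1\log(1/p)$. Inserting this in \eqref{eq:jensen} and letting $\varepsilon\to0$ gives $\nu(\mathcal C)\ge p^{1+2C_1}$, as required.

\section{Conclusion}

For finite, irreducible and aperiodic Markov sources with common support, we found the achievable pairs of positive zero-rate exponents under every positive overrun exponent. We also found them under an expected-length constraint when the feedback may carry data. Unlike the memoryless answer, these exponents can be positive when the marginal processes agree, and the Stein exponent cannot be approximated by an algorithm. We do not know whether $F(0^+)=F(0)$ always holds. If it does, stop-feedback is also as good as zero-rate feedback under the expected-length constraint. Chains with different supports, and pairs that are only hidden Markov, are not covered here.

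\begin{thebibliography}{99}

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{Wald} A. Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol.~16, 1945.

\bibitem{LJ} A. Lalitha and T. Javidi, ``On error exponents of almost-fixed-length channel codes and hypothesis tests,'' arXiv:2012.00077, 2020.

\bibitem{Han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.

\bibitem{SP92} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{HK} T. S. Han and K. Kobayashi, ``Exponential-type error probabilities for multiterminal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

\bibitem{HA} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

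\bibitem{Wat} S. Watanabe, ``Neyman--Pearson test for zero-rate multiterminal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{ST} S. Salehkalaibar and V. Y. F. Tan, ``Distributed sequential hypothesis testing with zero-rate compression,'' arXiv:2109.08614, 2021.

\bibitem{SP94} H. M. H. Shalaby and A. Papamarcou, ``Error exponents for distributed detection of Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{ADM} I. Salihou Adamou, E. Dupraz, and T. Matsumoto, ``An information-spectrum approach to distributed hypothesis testing for general sources,'' arXiv:2305.06887, 2023.

\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao, ``How to compress interactive communication,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{WW} H. Wu and S. Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.

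\bibitem{Pol} Y. Polyanskiy, ``Hypothesis testing via a comparator,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{EP} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018.

\bibitem{SW} S. Salehkalaibar and M. Wigger, ``Distributed hypothesis testing with variable-length coding,'' arXiv:2005.08610, 2020.

\bibitem{MOS} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{HHM} J. Haz{\l}a, T. Holenstein, and E. Mossel, ``Product space models of correlation: Between noise stability and additive combinatorics,'' \emph{Discrete Analysis}, 2018.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

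\bibitem{CS} I. Csisz\'ar and P. C. Shields, ``Information theory and statistics: A tutorial,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~1, 2004.

\bibitem{VT} R. R. Varshamov and G. M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Automat. Remote Control}, vol.~26, 1965.

\end{thebibliography}

\end{document}
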